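# Paramonotone and strictly monotone maximal extensions of linear relations and operators

Claude

*Autonomous unpublished manuscript*

**Abstract.** The monotone operators on a separable Hilbert space that have a strictly monotone, or a paramonotone, maximal monotone extension are determined. For strict monotonicity, the condition is that the representable closure be strictly monotone. For paramonotonicity, a transfinite sequence of closures must remain monotone. No Borel condition can replace this sequence: the property is complete analytic, both for operators on $\mathbb R^2$ with compact graph and for closed linear relations on $\ell^2$. It is also shown that every $3^*$-monotone linear relation has a paramonotone maximal monotone linear extension.

## 1 Introduction

Let $X$ be a real Hilbert space. An operator $T:X\to 2^X$, identified with its graph, is *monotone* if
$$\langle x-y,x^*-y^*\rangle\ge 0\qquad\text{for all }(x,x^*),(y,y^*)\in T. \tag{1.1}$$
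We call two points of $X\times X$ a *neutral pair* if the inner product in (1.1) is zero. Two familiar classes of monotone operators are defined by their neutral pairs.

**Definition 1.1 (strictly monotone, paramonotone).** A monotone operator $T$ is *strictly monotone* if $x=y$ for every neutral pair $(x,x^*),(y,y^*)$ in $T$. It is *paramonotone* if $(x,y^*),(y,x^*)\in T$ for every such pair.

Paramonotonicity is a standard hypothesis in algorithms for variational inequalities [9]. Its relation to strict monotonicity, for maximal monotone operators, was recently studied in [2].

**Definition 1.2 ($3^*$-monotone, $n$-cyclic monotone).** A monotone operator $T$ is *$3^*$-monotone* if $\sup_{(y,y^*)\in T}\langle z-y,y^*-x^*\rangle<\infty$ for all $z\in\operatorname{dom}T$ and $x^*\in\operatorname{ran}T$. It is *$n$-cyclic monotone* if $\sum_{i=1}^n\langle x_i-x_{i+1},x_i^*\rangle\ge0$ whenever $(x_i,x_i^*)\in T$ and $x_{n+1}=x_1$.

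Edwards [6] compares these classes for *linear relations*, the operators whose graphs are subspaces. A maximal monotone, $3^*$-monotone linear relation is paramonotone [4, Proposition 4.5]. Edwards shows that this fails without maximality, but that paramonotonicity is recovered by enlarging the graph [6, Corollary 5.6 and Example 5.9]. The enlargement need not be maximal. This suggests the question answered here.

> Which monotone linear relations, and which monotone operators in general, have an extension that is both maximal monotone and paramonotone? Which have one that is maximal monotone and strictly monotone?

Maximal monotone extensions are known that preserve linearity [13, 15], the closed convex hull of the domain [3], invariance under a group of isometries [5], or a strong bi-Lipschitz constant [1]. All of these properties survive passage to a limit, whereas the two in Definition 1.1 do not.

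The closest earlier result we know concerns Lipschitz maps. Guéritaud and Kassel [8, Theorem 5.1] extend equivariant Lipschitz maps from cocompact subsets of hyperbolic space so that the maximally stretched set is as small as possible. Neutral pairs are the monotone counterpart of maximally stretched pairs, and we borrow their device of averaging extensions. Here there is no compactness, and neutral pairs can also be forced by the behaviour of $T$ at infinity (Example 3.6).

In Section 3 we construct a maximal monotone extension having only unavoidable neutral pairs, which settles the strictly monotone case. Section 4 settles the paramonotone case by a transfinite iteration. For linear relations, it also shows that nonlinear extensions give no advantage. Section 5 shows that the iteration has no countable bound on its length and that no Borel criterion exists.

Throughout, operators have nonempty graphs, and *maximal extension* means maximal monotone extension. For $s=(x,x^*)$ and $t=(y,y^*)$ in the Hilbert space $Z=X\times X$, put
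$$q(s)=\langle x,x^*\rangle,\qquad [s,t]=\langle x,y^*\rangle+\langle y,x^*\rangle,\qquad \pi s=x+x^*.$$
Then $q(s+t)=q(s)+[s,t]+q(t)$, and $q=-\frac12\|\cdot\|^2$ on $\ker\pi$. A vector $u$ is *neutral* if $q(u)=0$. The *swap* of $T$ is
$$\operatorname{sw}T=\{(x,y^*): (x,x^*),(y,y^*)\text{ is a neutral pair in }T\}.$$
It contains $T$, and a monotone $T$ is paramonotone exactly when $\operatorname{sw}T=T$.

## 2 Preliminaries

**Fact 2.1** ([12]). Every monotone operator has a maximal extension. If $S$ is monotone, then $\|s-t\|\le\|\pi s-\pi t\|$ for $s,t\in S$, and $S$ is maximal if and only if $\pi(S)=X$.

For maximal monotone $S$, we write $M_S:X\to S$ for the nonexpansive inverse of $\pi$.

The Fitzpatrick function of a monotone operator $T$, and its conjugate, are
$$F_T(t)=\sup_{s\in T}\big([t,s]-q(s)\big)=q(t)-\inf_{s\in T}q(t-s),\qquad \Phi_T(t)=\sup_{r\in Z}\big([t,r]-F_T(r)\big).$$
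Thus $T\cup\{t\}$ is monotone exactly when $F_T(t)\le q(t)$. In particular, every monotone extension of $T$ lies in the convex set $\operatorname{dom}F_T$. An operator is *representable* if it equals $\{h=q\}$ for some lower semicontinuous convex function $h\ge q$.

**Fact 2.2** ([7, 11]). Maximal monotone operators are representable, and representable operators are closed and monotone. For monotone $T$, the function $\Phi_T$ is the largest lower semicontinuous convex function not exceeding $q$ on $T$, and $\Phi_T\ge\max\{F_T,q\}$. The *representable closure*
$$\operatorname{rep}T=\{\Phi_T=q\}$$
is the smallest representable operator containing $T$.

For finite convex combinations, expansion gives
$$\sum_i\lambda_iq(t_i)-q\Big(\sum_i\lambda_it_i\Big)=\sum_{i<j}\lambda_i\lambda_jq(t_i-t_j). \tag{2.1}$$
Hence a representable operator contains the segment joining any neutral pair of its points.

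**Proposition 2.3.**

(i) If $A$ is a monotone linear relation, then $\operatorname{rep}A=\overline A$.

(ii) If $K\subset\mathbb R^n\times\mathbb R^n$ is compact and strictly monotone, then $\operatorname{rep}K$ is strictly monotone.

(iii) If $K,K'\subset\mathbb R^n\times\mathbb R^n$ are compact and monotone and $\operatorname{sw}K\subset K'$, then $\operatorname{sw}(\operatorname{rep}K)\subset\operatorname{rep}K'$.

*Proof.* The form $q$ is nonnegative, hence convex, on $\overline A$. Extending it by $+\infty$ shows that $\overline A$ is representable, which gives (i).

Let $K$ be compact and monotone. The convex hull of $\{(t,q(t)):t\in K\}$ is compact, so $\Phi_K(t)$ is the minimum of $\sum\lambda_iq(t_i)$ over convex combinations $t=\sum\lambda_it_i$ of points of $K$. By (2.1), $\operatorname{rep}K$ consists of the convex combinations of pairwise neutral points of $K$.

Take two such combinations with positive weights, $s=\sum\lambda_is_i$ and $t=\sum\mu_jt_j$, where $s_i=(x_i,x_i^*)$ and $t_j=(y_j,y_j^*)$. Then
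$$q(s-t)=\sum_{i,j}\lambda_i\mu_jq(s_i-t_j).$$
If the pair $s,t$ is neutral, so is every pair $s_i,t_j$. This proves (ii).

In (iii) it follows that every $(x_i,y_j^*)$ lies in $K'$. These points are pairwise neutral, because $\langle x_i-x_k,y_j^*-y_l^*\rangle$ is always nonnegative and changes sign when $j$ and $l$ are exchanged. Their combination with weights $\lambda_i\mu_j$ therefore lies in $\operatorname{rep}K'$, and it is the point obtained by swapping $s$ and $t$. ∎

## 3 Maximal extensions with few neutral pairs

In this section $T$ is monotone, $F=F_T$, $\Phi=\Phi_T$ and $R=\operatorname{rep}T$. Every maximal extension of $T$ contains $R$.

Call $t\in Z$ *slack* if $F(t)<q(t)$. The first proposition adapts the convex-analytic proof of Minty's theorem in [14].

**Proposition 3.1.** If $w\notin\pi(R)$, then there is a slack point $t$ with $\pi t=w$.

*Proof.* Let $t_1=(a,a^*)$ minimize $F+\frac12\|\cdot-(w,w)\|^2$, so that $(w-a,w-a^*)\in\partial F(t_1)$. With $t_2=(w-a^*,w-a)$, this says
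$$F(t_1)+\Phi(t_2)=[t_1,t_2].$$
Put $t=\frac12(t_1+t_2)$ and $h=\frac12(a+a^*-w)$. Then $\pi t=w$, $t_1=t+(h,h)$ and $t_2=t-(h,h)$. Since $F$ is convex and $F\le\Phi$,
$$F(t)\le\tfrac12[t_1,t_2]=q(t)-\|h\|^2.$$
If $t$ were not slack, we would have $h=0$ and $F(t)=q(t)$. Then $\Phi(t)=q(t)$, contrary to $w\notin\pi(R)$. ∎

Call $(w,w')\in X\times X$ *rigid* if $M_S(w),M_S(w')$ is a neutral pair for every maximal extension $S$ of $T$.

**Proposition 3.2.**

(i) If $(w,w')$ is rigid, then $M_S(w)-M_S(w')$ is the same for all maximal extensions $S$.

(ii) If $X$ is separable, there is a maximal extension $S$ such that $(\pi s,\pi t)$ is rigid for every neutral pair $s,t\in S$.

*Proof.* Take countably many maximal extensions $S_k$ and weights $\lambda_k>0$ with sum $1$. The maps $M_{S_k}$ are nonexpansive and agree on $\pi(T)$, so $M=\sum\lambda_kM_{S_k}$ converges pointwise. Moreover $\pi M=\operatorname{Id}$ and $T\subset M(X)$.

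Put $u_k=M_{S_k}(w)-M_{S_k}(w')$ and $u=M(w)-M(w')$. Since $u_k-u\in\ker\pi$,
$$q(u)=\sum_k\lambda_kq(u_k)+\tfrac12\sum_k\lambda_k\|u_k-u\|^2. \tag{3.1}$$
Thus $M(X)$ is a maximal extension by Fact 2.1. Applying (3.1) to the average of two extensions proves (i).

The set of nonrigid pairs is the union, over all maximal extensions $S$, of the open sets
$$\{(w,w'):q(M_S(w)-M_S(w'))>0\}.$$
If $X$ is separable, countably many of these sets have the same union. By (3.1), an average of the corresponding extensions satisfies (ii). ∎

The main step is to identify the rigid pairs.

**Proposition 3.3.** Let $(w,w')$ be rigid with $w\notin\pi(R)$, and let $u$ be the common value of $M_S(w)-M_S(w')$. Then $T+\mathbb Ru\subset R$.

*Proof.* By Proposition 3.1, some maximal extension $S$ contains a slack point $t$ with $\pi t=w$. Put $t'=M_S(w')=t-u$ and $p=\frac12(t+t')$. Since $F(t')\le q(t')$ and $q(u)=0$, convexity and (2.1) show that $p$ is slack. We prove in three steps that $[\,\cdot\,,u]$ is constant on $\operatorname{dom}F$.

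*Step 1: if $r\in\operatorname{dom}F$ and $\pi r=\pi p$, then $[r,u]=[p,u]$.*

Put $v=r-p$ and suppose that $[v,u]\ne0$. Choose $t''\in\{t,t'\}$ with $[v,p-t'']>0$. For small $\theta>0$, the point $p_\theta=p+\theta v$ satisfies
$$F(p_\theta)\le(1-\theta)F(p)+\theta F(r)<q(p_\theta)$$
and
$$q(p_\theta-t'')=\theta[v,p-t'']+\theta^2q(v)>0.$$
So $T\cup\{t'',p_\theta\}$ is monotone and has a maximal extension $S'$.

By rigidity, $M_{S'}(w),M_{S'}(w')$ is a neutral pair, and one of its members is $t''$. Its midpoint belongs to $S'$ and has image $\pi p$ under $\pi$, so it equals $p_\theta$. This gives $q(p_\theta-t'')=0$, a contradiction.

*Step 2: there are $h\in X$ and $c\in\mathbb R$ with $[r,u]=\langle\pi r,h\rangle+c$ for all $r\in\operatorname{dom}F$.*

Let $r,r'\in\operatorname{dom}F$ with $\pi r=\pi r'$, and put $r''=M_S(2\pi p-\pi r)$. Step 1 applies to both $\frac12(r+r'')$ and $\frac12(r'+r'')$, so $[r,u]=[r',u]$.

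Hence $[r,u]=\varphi(\pi r)$ on $\operatorname{dom}F$, where $\varphi=[M_S(\cdot),u]$ is continuous. As $\operatorname{dom}F$ is convex and $\pi$ maps it onto $X$, the function $\varphi$ is affine.

*Step 3: $h=0$.*

Put $u'=u-(h,h)$. By Step 2, $[\,\cdot\,,u']$ is constant on $\operatorname{dom}F$, which contains $S$. In particular $[u,u']=0$, and therefore
$$\|h\|^2=q(u-u')=q(u').$$
For every $s\in S$ we now have $q(t+u'-s)=q(t-s)+\|h\|^2\ge0$. Maximality gives $t+u'\in S$. Comparing the values of $[\,\cdot\,,u']$ at $t$ and $t+u'$ yields $0=[u',u']=2\|h\|^2$.

Thus $[\,\cdot\,,u]=c$ on $\operatorname{dom}F$. For $s\in T$ and $\lambda\in\mathbb R$, the definition of $\Phi$ gives
$$\Phi(s+\lambda u)=\Phi(s)+\lambda c=q(s)+\lambda[s,u]=q(s+\lambda u),$$
so $s+\lambda u\in R$. ∎

**Theorem 3.4.** Let $T$ be monotone, and suppose that $X$ is separable or that $T$ is a linear relation. Then $T$ has a maximal extension $S$ such that, for every neutral pair of distinct points $s,t\in S$, either

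- $s,t\in\operatorname{rep}T$, or
- $\operatorname{rep}T$ contains a line with direction $s-t$.

If $T$ is a linear relation, $S$ can be taken linear.

*Proof.* For separable $X$, take $S$ from Proposition 3.2(ii). If $\pi s,\pi t\in\pi(R)$, then $s,t\in R$, since $R\subset S$ and $\pi$ is injective on $S$. Otherwise Proposition 3.3 applies.

For linear $T$ we use the classical extension of the Cayley transform by zero (see [13]):
$$S=\overline T+\{(h,h):h\perp\pi(T)\}.$$
Here $q(r+(h,h))=q(r)+\|h\|^2$ for $r\in\overline T$. So $S$ is monotone, and its neutral vectors lie in $\overline T=R$. By Fact 2.1 the subspace $\pi(\overline T)$ is closed, so $\pi(S)=X$ and $S$ is maximal. ∎

**Corollary 3.5.** Under the hypotheses of Theorem 3.4:

(i) $T$ has a strictly monotone maximal extension if and only if $\operatorname{rep}T$ is strictly monotone.

(ii) If $\operatorname{rep}T$ is paramonotone, then $T$ has a paramonotone maximal extension.

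For linear $T$, these extensions can be taken linear.

*Proof.* Necessity in (i) holds because every maximal extension contains $R$. For the rest, take $S$ from Theorem 3.4. We need only consider a neutral pair $s,t\in S$ for which $u=s-t=(a,b)$ is the direction of a line $r+\mathbb Ru\subset R$.

If $R$ is strictly monotone, the neutral pair $r,r+u$ shows that $a=0$, as required.

If $R$ is paramonotone, swapping gives $r+\mathbb Rv\subset R$, where $v=(a,0)$. For $p\in S$ and all real $\lambda$,
$$0\le q(p-r-\lambda v)=q(p-r)-\lambda[p-r,v].$$
So $[\,\cdot\,,v]$ is constant on $S$, and $q(p\pm v-p')=q(p-p')\ge0$ for $p,p'\in S$. By maximality, $t+v$ and $s-v$ lie in $S$. These are the two points required by paramonotonicity. ∎

The ordinary closure cannot replace the representable closure in (i).

**Example 3.6.** On $\mathbb R^2$, the operator
$$T=\{((\tan\theta,\theta),(0,\theta)):|\theta|<\pi/2\}$$
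is closed and strictly monotone, but has no strictly monotone maximal extension.

*Proof.* The inner product in (1.1) is $(\theta-\theta')^2$, and the graph is closed because $\tan\theta$ diverges at both ends of the interval. Letting $\theta$ tend to these ends in (1.1) shows that every monotone extension has range in $\{0\}\times\mathbb R$. A maximal extension is therefore invariant under translation by $((1,0),0)$. ∎

## 4 The paramonotone hull

Paramonotonicity does not pass to subgraphs, so the condition in Corollary 3.5(ii) is not necessary. Missing points can be added by swapping, but this may create new neutral pairs.

**Definition 4.1.** For monotone $T$, define
$$T_0=\operatorname{rep}T,\qquad T_{\alpha+1}=\operatorname{rep}(\operatorname{sw}T_\alpha),\qquad T_\lambda=\operatorname{rep}\bigcup_{\alpha<\lambda}T_\alpha$$
for ordinals $\alpha$ and limit ordinals $\lambda$. If $\operatorname{sw}T_\alpha$ is not monotone, the iteration stops and is said to *break down at $\alpha$*.

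The sets $T_\alpha$ increase, so the unions at limit ordinals are monotone.

**Theorem 4.2.** Let $T$ be monotone, and suppose that $X$ is separable or that $T$ is a linear relation. The following are equivalent.

(i) $T$ has a paramonotone maximal extension.

(ii) $T$ has a representable paramonotone extension.

(iii) The iteration never breaks down.

In that case the iteration becomes constant at the smallest representable paramonotone extension of $T$, its *paramonotone hull*. If $T$ is linear, then so is the hull, and the extension in (i) can be taken linear. If $X$ is separable, the iteration becomes constant or breaks down at a countable ordinal.

*Proof.* Fact 2.2 gives (i)⇒(ii). If $S$ is as in (ii), induction gives $T_\alpha\subset\operatorname{sw}T_\alpha\subset S$ for all $\alpha$, so (iii) holds.

Assume (iii). Since $Z$ is a set, $T_{\alpha+1}=T_\alpha$ for some $\alpha$. This $T_\alpha$ is representable and paramonotone, and we have just seen that it lies in every $S$ as in (ii). Corollary 3.5(ii), applied to $T_\alpha$, gives (i) when $X$ is separable.

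The neutral vectors of a monotone linear relation $A$ form a subspace, because $q\ge0$ on $A$. Moreover
$$\operatorname{sw}A=A+\{(a,0):(a,b)\in A\text{ is neutral}\}. \tag{4.1}$$
By Proposition 2.3(i), every $T_\alpha$ is therefore a closed linear relation when $T$ is linear. Corollary 3.5(ii) then gives a linear extension in any Hilbert space.

Finally, in a separable metric space a strictly increasing well-ordered family of closed sets is countable. ∎

**Corollary 4.3.** On $\mathbb R^n$, every paramonotone operator with compact graph has a paramonotone maximal extension. Every strictly monotone operator with compact graph has a strictly monotone maximal extension.

*Proof.* Combine Corollary 3.5 with Proposition 2.3(ii) and (iii), taking $K'=K$. ∎

In particular, an operator on $\mathbb R^n$ consisting of $N$ points has a paramonotone maximal extension exactly when its iterated swaps are monotone. They all lie in $\operatorname{dom}T\times\operatorname{ran}T$, so at most $N^2$ of them need checking.

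There are also short answers for two classes of linear relations. Part (ii) below adds maximality to the paramonotone extension of [6, Corollary 5.6], although it does not assert that $3^*$-monotonicity is retained.

**Proposition 4.4.** Let $A$ be a monotone linear relation.

(i) If $X=\mathbb R^n$, then $A$ has a paramonotone maximal extension if and only if $b\perp\operatorname{dom}A$ for every neutral $(a,b)\in A$.

(ii) If $A$ is $3^*$-monotone, in any Hilbert space, then it has a linear paramonotone maximal extension.

*Proof.* (i) A paramonotone extension contains $(0,b)$. For $(x,x^*)\in A$, monotonicity then gives $\lambda^2\langle x,x^*\rangle-\lambda\langle x,b\rangle\ge0$ for all $\lambda$, so $b\perp x$.

Conversely, a neutral $u=(a,b)\in A$ satisfies $[u,\cdot\,]=0$ on $A$, by the Cauchy–Schwarz inequality for $q$. The hypothesis therefore gives $a\perp\operatorname{ran}A$, and $q(s+(a,0))=q(s)$ for $s\in A$. By (4.1), $\operatorname{sw}A$ is monotone, and its neutral vectors have the same first components as those of $A$. So $\operatorname{sw}A$ is a closed paramonotone linear relation, and Theorem 4.2 applies.

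(ii) Put $U=\overline{\operatorname{dom}A}\cap(\operatorname{ran}A)^\perp$ and $V=(\operatorname{dom}A)^\perp$. Adding an element of $U\times V$ to an element of $A$ does not change $q$. Hence $B=\overline{A+(U\times V)}$ is monotone.

Let $(y,y^*)\in B$ be neutral. Write it as $\lim_j(y_j+u_j,y_j^*+v_j)$ with $(y_j,y_j^*)\in A$ and $(u_j,v_j)\in U\times V$. Then $\langle y_j,y_j^*\rangle\to0$.

Fix $(x,x^*)\in A$. Applying $3^*$-monotonicity at $(x,0)$ and at $(0,x^*)$ gives a constant $C$ such that, for all $j$ and $\lambda$,
$$\lambda\langle x,y_j^*\rangle-\lambda^2\langle y_j,y_j^*\rangle\le C,\qquad \lambda\langle y_j,x^*\rangle-\lambda^2\langle y_j,y_j^*\rangle\le C.$$
Letting $j\to\infty$ and then varying $\lambda$ shows that $\langle x,y^*\rangle=\langle y,x^*\rangle=0$. As $y\in\overline{\operatorname{dom}A}$, we obtain $(y,y^*)\in U\times V$. So $B$ is paramonotone by (4.1), and Theorem 4.2 applies. ∎

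## 5 The length and complexity of the iteration

An analytic subset of a standard Borel space is *complete analytic* if every analytic subset of a standard Borel space is its preimage under a Borel map. Such a set is not Borel.

**Fact 5.1** ([10, Theorems 27.1 and 27.12]). The trees on $\mathbb N$ that have an infinite branch form a complete analytic set. So do the linear orders on $\mathbb N$ that are not well-orders.

### 5.1 Operators on $\mathbb R^n$

On $\mathbb R$ every monotone operator is paramonotone. The situation changes in dimension two.

**Theorem 5.2.** Let $n\ge2$. In the space of compact monotone subsets of $\mathbb R^n\times\mathbb R^n$ with the Hausdorff metric, those having a paramonotone maximal extension form a complete analytic set. For every countably infinite ordinal $\theta$, there is a compact monotone set whose iteration breaks down exactly at $\theta$.

*Proof.* *The set is analytic.* The maps $M_S$, for $S$ maximal monotone, form a Polish space under locally uniform convergence. Paramonotonicity fails exactly when, for some $j$, there are $w,w'$ of norm at most $j$ such that $M_S(w),M_S(w')$ is a neutral pair and its swap $r$ satisfies $\|r-M_S(\pi r)\|\ge1/j$. For each $j$ this is a closed condition on $M_S$. The relation $K\subset S$ is also closed. Our set is therefore a projection of a Borel set.

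*A family of compact operators.* In $\mathbb R^2\subset\mathbb R^n$ put
$$g(\mu)=(\mu,1),\qquad k(b)=(b,-b^2/2),\qquad z=\big((1,0),(3/2,-4)\big).$$
Let $C$ be compact with $\{0,1,2\}\subset C\subset[0,1]\cup\{2\}$. A *gap* is a component of $[0,2]\setminus C$. For $c\in C\cap[0,1]$, let $K(C,c)$ be the compact set consisting of

- the points $(0,k(a))$ with $a\in C$ and $a\le c$;
- the points $(g(\mu),k(b))$ with $\mu\in[0,2]$ and $b$ a nearest point of $C$ to $\mu$;
- the point $z$.

Two points of the first kind share their first component. The remaining inner products in (1.1) are
$$\begin{aligned}
q\big((g(\mu),k(b))-(g(\mu'),k(b'))\big)&=(\mu-\mu')(b-b')\ge0,\\
q\big((g(\mu),k(b))-(0,k(a))\big)&=\tfrac12\big((\mu-a)^2-(\mu-b)^2\big)\ge0,\\
q\big(z-(g(\mu),k(b))\big)&=(1-\mu)(\tfrac32-b)+4-\tfrac12b^2\ge\tfrac12,\\
q\big(z-(0,k(a))\big)&=\tfrac32-a.
\end{aligned}$$
So $K(C,c)$ is monotone, but no monotone extension of it contains $(0,k(2))$.

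Swapping two points with a common component gives nothing new. The only other neutral pairs occur in the second line, when $a$ and $b$ are the ends of a gap with midpoint $\mu$. Consequently
$$\operatorname{sw}K(C,c)=\begin{cases}K(C,c)\cup\{(0,k(b))\}&\text{if }]c,b[\text{ is a gap},\\ K(C,c)&\text{if no gap has left end }c.\end{cases} \tag{5.1}$$

*The reduction.* Given a linear order $\prec$ on $\mathbb N=\{1,2,\dots\}$, put $a_j=\sum_{i\prec j}2^{-i}$. The intervals $]a_j,a_j+2^{-j}[$ are disjoint subsets of $[0,1]$. Let $C$ be obtained by removing them from $[0,1]\cup\{2\}$, and let $T=K(C,0)$.

The set-valued maps $\prec\,\mapsto C$ and $C\mapsto K(C,0)$ have closed graphs, with values in fixed compact sets. They are thus upper semicontinuous, and so $\prec\,\mapsto T$ is Borel.

If $\prec$ is not a well-order, then $C$ contains a strictly decreasing sequence of points $a_j$. Its limit $c$ is not the left end of a gap. By (5.1), $K(C,c)$ is paramonotone. It contains $T$, so Corollary 4.3 gives a paramonotone maximal extension of $T$.

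If $\prec$ is a well-order of type $\theta$, let $c_\beta$ be the sum of $2^{-j}$ over its first $\beta$ elements. Then $C\cap[0,1]=\{c_\beta:\beta\le\theta\}$, the map $\beta\mapsto c_\beta$ is continuous, and $c_\theta=1$. We claim that for $\beta\le\theta$ the set $T_\beta$ is defined and
$$(0,k(c_\beta))\in T_\beta\subset\operatorname{rep}K(C,c_\beta).$$
This is clear for $\beta=0$. At a successor, (5.1) and Proposition 2.3(iii) give $\operatorname{sw}T_\beta\subset\operatorname{rep}K(C,c_{\beta+1})$. The required point is obtained by swapping $(0,k(c_\beta))$ with $(g(\mu),k(c_{\beta+1}))$, where $\mu=\frac12(c_\beta+c_{\beta+1})$. At a limit ordinal the inclusion follows from Fact 2.2, and the required point belongs to $T_\beta$ because $T_\beta$ is closed.

One more swap, across the gap $]1,2[$, produces $(0,k(2))$. The iteration therefore breaks down at $\theta$. Thus $T$ has a paramonotone maximal extension exactly when $\prec$ is not a well-order, and Fact 5.1 completes the proof. ∎

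In the well-ordered case, every finite subset of $T$ does have a paramonotone maximal extension, since its iterated swaps stay in the sets $K(C,c_j)$ with $j$ finite.

A maximal monotone, $3$-cyclic monotone operator is paramonotone (see [6, Proposition 2.3]). A finite version of the construction shows that maximal $m$-cyclic monotonicity cannot serve as the hypothesis, for any $m$.

**Example 5.3.** For each $m\ge2$ there is an $m$-cyclic monotone operator on $\mathbb R^2$, consisting of $m+1$ points, with no paramonotone extension. In particular, its maximal $m$-cyclic monotone extensions are not paramonotone.

*Proof.* Put $N=m-1$ and take
$$t_0=(0,0),\qquad t_j=(g(j-\tfrac12),k(j))\quad(1\le j\le N),\qquad z=\big((1,0),(N-\tfrac12,-L)\big).$$
Successive swaps produce $(0,k(1)),\dots,(0,k(N))$, and $q(z-(0,k(N)))=-\frac12$. So there is no paramonotone extension.

Let $f=\max_{0\le j\le N}\langle\cdot,k(j)\rangle$ and $d((x,x^*),(y,y^*))=f(y)-f(x)-\langle y-x,x^*\rangle$. The cyclic sum in Definition 1.2 is the sum of $d$ along the cycle. For $j\ge0$ and $l\ge1$,
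$$d(t_j,t_l)=\tfrac12(l-j)(l-j-1),\quad d(t_j,t_0)=0,\quad d(t_j,z)=N-j,\quad d(z,t_0)=-\tfrac12,$$
and $d(z,t_l)\ge0$ when $L$ is large.

A cycle with negative sum contains one without repeated points. The latter must use the step from $z$ to $t_0$, and all its other steps must have $d=0$. It is therefore $t_0,t_1,\dots,t_N,z$, which has $m+1$ points. ∎

### 5.2 Linear relations on $\ell^2$

Proposition 4.4(i) has no counterpart in infinite dimensions. Give the closed monotone linear relations on $\ell^2$ the Effros Borel structure, generated by the sets $\{A:A\cap O\ne\emptyset\}$ with $O$ open.

**Theorem 5.4.** The closed monotone linear relations on $\ell^2$ having a paramonotone maximal extension form a complete analytic set. For every countable ordinal $\theta$, there is a closed single-valued monotone linear relation whose iteration breaks down, but not before $\theta$.

*Proof.* *The set is analytic.* By Theorem 4.2 it suffices to consider linear extensions. By Fact 2.1, the maximal monotone linear relations are the sets
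$$S_Q=\{(w+Qw,w-Qw):w\in\ell^2\},$$
where $Q$ ranges over the linear contractions. These form a Polish space in the strong operator topology.

Neutral vectors of $S_Q$ correspond to $w\in\ker(\operatorname{Id}-Q^*Q)$. By (4.1), $S_Q$ is paramonotone exactly when $Q^2w=w$ for these $w$. Equivalently, $(\operatorname{Id}-Q^2)(Q^*Q)^j\to0$ strongly, which is a Borel condition. The inclusion $A\subset S_Q$ is Borel too, since it can be tested on a dense sequence in $A$ chosen in a Borel way [10, Theorem 12.13]. Projection gives an analytic set.

*A relation attached to a tree.* Let $\Theta$ be a nonempty tree on $\mathbb N$. Replace it by the tree of all sequences $((i_1,j_1),\dots,(i_l,j_l))$ with $(i_1,\dots,i_l)\in\Theta$ and arbitrary $j_1,\dots,j_l\in\mathbb N$. Write $o$ for the root, $V$ for the set of other nodes, and $c^-$ for the parent of $c$.

Let $\rho(v)=\infty$ if $v$ lies on an infinite branch. Otherwise let $\rho(v)$ be the usual rank, the supremum of $\rho(c)+1$ over the children $c$ of $v$. We regard $\infty$ as exceeding all ordinals, and $\infty+1=\infty$. Because of the repetitions, a node of rank at least $\beta+1$ has infinitely many children of rank at least $\beta$, also for $\beta=\infty$.

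Let $\Omega\supset V$ be the set of all nonempty finite sequences of pairs. Fix $\varepsilon\in\ell^2(\Omega)$ with positive entries, and identify $\ell^2$ with $\mathbb R^2\oplus\ell^2(\Omega)^3$. For $\sigma_o,\zeta\in\mathbb R$ and $\sigma,\tau,\eta\in\ell^2(V)$, consider
$$t=\big((\sigma_o,\zeta;\ \sigma+\tau,\ 0,\ \eta),\ (-\zeta,\sigma_o+\zeta;\ 0,\ \sigma-\tau,\ \eta)\big).$$
Then $q(t)=\zeta^2+\|\eta\|^2$. For $W\subset V$, let $B(W)$ be the set of these vectors satisfying
$$\eta_c=\varepsilon_c(\sigma_{c^-}-\tau_c)\qquad\text{for all }c\in W. \tag{5.2}$$
Each $B(W)$ is a closed monotone linear relation, and it grows as $W$ shrinks. Put $A=B(V)$.

The relation $A$ is single-valued. Indeed, if the first component of $t\in A$ vanishes, then $\sigma_o=\zeta=0$, $\eta=0$ and $\sigma_c=-\tau_c=-\sigma_{c^-}$. Induction from the root gives $t=0$.

By (5.2), $A$ is the image of the free parameters $(\sigma_o,\zeta,\sigma,\tau)$ under a bounded linear map. It is therefore the closed span of the images of the coordinate vectors. Each of these images, taken to be zero for a node outside $V$, depends continuously on $\Theta$. Hence $\Theta\mapsto A$ is Borel.

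*The effect of one swap.* Put $W_\beta=\{c\in V:\rho(c)\ge\beta\}$. We show that
$$\operatorname{sw}B(W_\beta)\subset B(W_{\beta+1})\qquad\text{whenever }\rho(o)\ge\beta+1. \tag{5.3}$$
Let $t=(a,b)\in B(W_\beta)$ be neutral. Then $\zeta=0$, $\eta=0$, and $\tau_c=\sigma_{c^-}$ for $c\in W_\beta$.

A node $v$ of rank at least $\beta+1$ has infinitely many children in $W_\beta$. Since $\tau$ is square summable, $\sigma_v=0$. In particular $\sigma_o=0$. Every $c\in W_\beta$ has such a parent, so $\tau_c=0$.

The vector $(a,0)$ has parameters $\sigma_o'=\zeta'=0$, $\eta'=0$ and $\sigma'=\tau'=\frac12(\sigma+\tau)$. These vanish on $W_{\beta+1}\cup\{o\}$, so they satisfy (5.2) for $c\in W_{\beta+1}$. Now (5.3) follows from (4.1).

*Trees with an infinite branch.* Here $\rho(o)=\infty$. By (5.3), $B(W_\infty)$ is a closed paramonotone linear relation containing $A$. So $A$ has a paramonotone maximal extension.

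*Trees without an infinite branch.* Suppose that $A$ has a paramonotone maximal extension $S$, which we may take to be linear. Write $e_o,f_o$ for the basis of $\mathbb R^2$, and $e_c,f_c,h_c$ for the unit vectors in the three copies of $\ell^2(\Omega)$.

We prove by induction on $\rho(v)$ that $(e_v,0),(0,f_v)\in S$. Let $E$ be a finite set of children of $v$. Take $\sigma_v=1$, let $\tau$ be the indicator of $E$, and set the other free parameters to zero. This gives
$$(e_v,f_v)+\sum_{c\in E}(e_c,-f_c)+\sum_{c^-=v,\ c\notin E}\varepsilon_c(h_c,h_c)\in A.$$
The middle sum lies in $S$ by induction, and the last sum tends to zero as $E$ exhausts the children. Since $S$ is closed, $(e_v,f_v)\in S$. This vector is neutral, so paramonotonicity completes the induction.

In particular $(e_o,0)\in S$. Taking $\zeta=\frac12$ as the only nonzero free parameter gives $\frac12(f_o,f_o-e_o)\in A$. The sum of these two vectors lies in $S$ and has $q=-\frac14$, a contradiction.

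Completeness now follows from Fact 5.1. For a tree without an infinite branch, (5.3) and induction give $A_\beta\subset B(W_\beta)$ for $\beta\le\rho(o)$, so the breakdown does not occur before $\rho(o)$. Every countable ordinal is the rank of such a tree. ∎

## 6 Summary

Table 1 gives necessary and sufficient conditions for a monotone operator $T$ to have a maximal extension in each of the two classes.

**Table 1.** Existence of maximal extensions.

| $T$ | Strictly monotone extension | Paramonotone extension |
|---|---|---|
| Finite graph, on $\mathbb R^n$ | $T$ strictly monotone | Iterated swaps monotone |
| Linear relation on $\mathbb R^n$ | $T$ strictly monotone | $b\perp\operatorname{dom}T$ for all neutral $(a,b)\in T$ |
| $3^*$-monotone linear relation | $\overline T$ strictly monotone | Always |
| Compact graph, on $\mathbb R^n$, $n\ge2$ | $T$ strictly monotone | No breakdown (complete analytic) |
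| Closed linear relation on $\ell^2$ | $T$ strictly monotone | No breakdown (complete analytic) |
| Arbitrary, $X$ separable | $\operatorname{rep}T$ strictly monotone | No breakdown |

The criteria for linear relations in Corollary 3.5 and Theorem 4.2 hold in every Hilbert space. For nonlinear operators, these criteria use separability only through Proposition 3.2(ii). We have not determined whether they hold without it.

## References

[1] D. Azagra, E. Le Gruyer and C. Mudarra, *Kirszbraun's theorem via an explicit formula*, arXiv:1810.10288.

[2] H. H. Bauschke, H. Luo and X. Wang, *On characterizations of (almost) strictly convex functions*, arXiv:2605.05147.

[3] H. H. Bauschke and X. Wang, *Firmly nonexpansive and Kirszbraun–Valentine extensions: a constructive approach via monotone operator theory*, arXiv:0807.1257.

[4] H. H. Bauschke, X. Wang and L. Yao, *Rectangularity and paramonotonicity of maximally monotone operators*, arXiv:1201.4220.

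[5] G. Cavagnari, G. Savaré and G. E. Sodini, *Extension of monotone operators and Lipschitz maps invariant for a group of isometries*, arXiv:2305.04678.

[6] M. Edwards, *Five classes of monotone linear relations and operators*, arXiv:1211.1048.

[7] S. Fitzpatrick, *Representing monotone operators by convex functions*, Proc. Centre Math. Anal. Austral. Nat. Univ. 20 (1988), 59–65.

[8] F. Guéritaud and F. Kassel, *Maximally stretched laminations on geometrically finite hyperbolic manifolds*, arXiv:1307.0250.

[9] A. N. Iusem, *On some properties of paramonotone operators*, J. Convex Anal. 5 (1998), 269–278.

[10] A. S. Kechris, *Classical Descriptive Set Theory*, Springer, 1995.

[11] J.-E. Martínez-Legaz and B. F. Svaiter, *Monotone operators representable by l.s.c. convex functions*, Set-Valued Anal. 13 (2005), 21–46.

[12] G. J. Minty, *Monotone (nonlinear) operators in Hilbert space*, Duke Math. J. 29 (1962), 341–346.

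[13] R. S. Phillips, *Dissipative operators and hyperbolic systems of partial differential equations*, Trans. Amer. Math. Soc. 90 (1959), 193–254.

[14] S. Simons and C. Zălinescu, *A new proof for Rockafellar's characterization of maximal monotone operators*, Proc. Amer. Math. Soc. 132 (2004), 2969–2972.

[15] X. Wang and L. Yao, *Maximally monotone linear subspace extensions of monotone subspaces: explicit constructions and characterizations*, arXiv:1103.1409.
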